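\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{coro}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\bb}[1]{\mathbf{#1}}
\begin{document}

\title{Robust Distributed Coding of Highly Correlated Sources at High Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies robust distributed source coding with $L\ge2$ encoders under squared error, in the regime where the side distortion $d_s$ and the ratio $d_c/d_s$ of central to side distortion tend to $0$. For finite-variance sources that differ from a fixed random variable with a density by $o(\sqrt{d_s})$ in probability, we determine, up to a vanishing term, the sum-rate that the side decoders add to ordinary distributed source coding. Scalar quantizers followed by a binned refinement layer attain it. For copies of a source with finite variance and differential entropy, observed in independent Gaussian noises of variance $\delta\to0$, we obtain the optimal sum-rate in closed form when $\delta/d_s\to0$ and when $\delta/d_s\to\infty$. It meets the multiple description limit if and only if $\delta=o(d_c)$. When $\delta/d_s$ has a finite positive limit, we prove that the optimum lies strictly between the two closed forms, but we do not determine its value.
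\end{abstract}

\section{Introduction}

In distributed source coding, correlated sources are compressed by encoders that cannot communicate, and one decoder reconstructs them all. Slepian and Wolf \cite{SW} solved the lossless problem. The classical inner bound for the lossy problem is due to Berger \cite{Berger} and Tung \cite{Tung}, and Wagner {\it et al.} \cite{WTV} proved it tight for two Gaussian sources under squared error. No formula is known for general sources.

Robust distributed source coding (RDSC), studied by Ishwar {\it et al.} \cite{Ishwar} and by Chen and Berger \cite{CB}, asks in addition that each message be useful alone. In the version treated here, a single message must describe its own source with side distortion $d_s$, and all messages together must describe every source with central distortion $d_c$. For identical sources this is multiple description coding (MDC) \cite{Ozarow,Zamir99,WV}.

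The closest earlier work is that of Elzouki, Dumitrescu and Chen \cite{EDC}, who analyze a lattice scheme for two sources as $d_s\to0$ and $d_c/d_s\to0$. Their main theorem \cite[Theorem 2]{EDC} bounds the central distortion by a granular term plus a term of order $d_s\mathcal P(r_0)$, where $\mathcal P(r_0)$ is the probability that the two input blocks are at least $r_0$ apart. For sources with equal marginals they deduce that the MDC limit is reached, up to the space-filling losses of the lattices, if
\begin{equation}\label{edc}
r_0=o(\sqrt{d_c})\quad\text{and}\quad \mathcal P(r_0)=o(d_c/d_s).
\end{equation}
Their sufficient condition on the correlation coefficient is $1-\rho=o(d_c^2/d_s)$. They give no converse for distinct sources. A later scheme for three sources \cite{DEC} comes within $0.069$ bit per description of the MDC limit when the sources are identical and Gaussian.

We work in the same distortion regime, with any number of encoders, and prove matching upper and lower bounds on the sum-rate. Theorem \ref{th1} gives the asymptotic cost of the side decoders whenever the sources are within $o(\sqrt{d_s})$, in probability, of a fixed random variable with a density. Their differences may thus be much larger than the error of the central decoder, and the optimum may be far from the MDC limit. For equal marginals, Corollary \ref{co1} shows that the MDC limit is reached as soon as $1-\rho=o(d_c)$, with no gap for any number of encoders. For sources that differ by small independent Gaussian noises, Theorem \ref{th2} and Corollary \ref{co2} give closed forms and show that neither of these two scales can be enlarged. We treat only the sum-rate, with the same distortion targets for all sources.

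Several ingredients come from earlier work. The two-layer architecture is that of \cite{CB}, and a central refinement layer for MDC at high rate was analyzed in \cite{TCD}. Our side quantizers form an index assignment in the sense of Vaishampayan \cite{Vai}; nonuniform central cells were used in \cite{GKK,TH}. That short quantizers preserve the agreement between nearly equal sources is the idea of Shirani and Pradhan \cite{SP}, applied to RDSC in \cite{Pad,EDC}. Our converses use Ozarow's auxiliary noisy observation \cite{Ozarow,WV}. Relation (\ref{R0}) adapts the Gaussian arguments of \cite{WTV,WCW} to a non-Gaussian source, and relation (\ref{strictU}) is proved by perturbing a Gaussian law, in the spirit of \cite{AZ}.

Section \ref{s2} formulates the problem and Section \ref{s3} gives two general bounds. Section \ref{s4} collects the high-resolution tools. The main results are stated in Section \ref{s5}, the scheme is described in Section \ref{s6}, and Section \ref{s7} concludes. The longer proofs are in the appendices.

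\section{Problem Formulation}\label{s2}

Fix $L\ge2$. Let $\bb X=(X_1,\dots,X_L)$ be real random variables with finite variances, drawn i.i.d.\ over time. Boldface denotes $L$-tuples, $\bb 1$ is the all-ones tuple, and a bar denotes the average of the $L$ entries. Logarithms are natural. For random vectors $U,V$ in $\mathbb R^n$, we write $|U|$ for the Euclidean length, $\langle U,V\rangle\triangleq\frac1n\E[U\cdot V]$ and $\|U\|^2\triangleq\langle U,U\rangle$.

In a code of block length $n$, encoder $i$ maps $X_i^n$ to a message $M_i$ in a finite set $\mathcal M_i$. Side decoder $i$ computes $Y_i\in\mathbb R^n$ from $M_i$, and the central decoder computes $\hat X_1^n,\dots,\hat X_L^n$ from $\bb M$. The sum-rate is $\frac1n\sum_i\log|\mathcal M_i|$, the side distortions are $\|X_i^n-Y_i\|^2$, and the central distortions are $\|X_i^n-\hat X_i^n\|^2$. The achievable region is the closure of the set of tuples that bound these quantities from above for some code. It is convex by time sharing.

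Let $R(d_s,d_c)$ be the least achievable sum-rate with all side distortions at most $d_s$ and all central distortions at most $d_c$. Let $R_0(d_c)$ be the same quantity without the side constraints, that is, the sum-rate of ordinary distributed source coding. Both functions are finite and convex for positive arguments, hence continuous. Each is therefore the infimum of the sum-rates of codes that satisfy the constraints without slack.

The total correlation of a tuple $\bb W$ is $C(\bb W)\triangleq D(P_{\bb W}\|\prod_iP_{W_i})$. For discrete variables with finite entropies it equals $\sum_iH(W_i)-H(\bb W)$. For a random variable $X$ with finite differential entropy $h(X)$, put
\begin{align}
\gamma_L&\triangleq\frac12\log\frac{(2\pi e)^{L-1}L^L}{(L-1)^{L-1}},\\
R_{MD}(d_s,d_c)&\triangleq Lh(X)-\frac12\log\left(2\pi e\,d_cd_s^{L-1}\right)-\gamma_L .
\end{align}
The latter is the high-resolution MDC limit; see \cite{Zamir99} for $L=2$ and \cite{WV} for Gaussian sources. Corollary \ref{co1} recovers it for every $L$.

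\section{Two General Bounds on the Sum-Rate}\label{s3}

The following proposition relates $R-R_0$ to the total correlation of the side reconstructions. It does not require the value of $R_0$ to be known. Its proof is in Appendix \ref{aA}.

\begin{proposition}\label{pr1}
(a) A code with central distortions at most $d_c$ has sum-rate at least $R_0(d_c)+\frac1nC(\bb Y)$. Moreover, for every random variable $B$ jointly distributed with $\bb Y$,
\begin{equation}\label{oz}
C(\bb Y)\ge\sum_iI(Y_i;B)-I(\bb Y;B).
\end{equation}
(b) Let $W_1,\dots,W_L$ be obtained from $X_1,\dots,X_L$ through independent channels $p_i(w|x)$, with $I(X_i;W_i)<\infty$ and $\E(X_i-W_i)^2\le d_s$. Let $\lambda_i$ be the supremum of $I(X_i;W_i|\hat X)$ over all real $\hat X$ with $W_i\leftrightarrow X_i\leftrightarrow\hat X$ and $\E(X_i-\hat X)^2\le d_c$. Then
\begin{equation}\label{inner}
R(d_s,d_c)\le R_0(d_c)+C(\bb W)+\sum_i\lambda_i .
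\end{equation}
\end{proposition}

Since $I(X_i;W_i|\hat X)\le\E\,D(p_i(\cdot|X_i)\|p_i(\cdot|\hat X))$, we also have
\begin{equation}\label{lip}
\lambda_i\le\kappa d_c\quad\text{if}\quad D(p_i(\cdot|x)\|p_i(\cdot|x'))\le\kappa(x-x')^2\ \text{ for all }x,x'.
\end{equation}

\section{High-resolution Definitions and Notations}\label{s4}

From now on $X$ is a random variable with a fixed probability density function (pdf) and finite variance. Limits are taken along an arbitrary sequence of problems with
\begin{equation}\label{reg}
d_s\to0,\qquad d_c/d_s\to0,
\end{equation}
in which the joint law of $(X,\bb X)$ may vary. The variable $X$ is only a reference and need not be observed; it may also be one of the sources. Define
\[
A_i\triangleq\lfloor X_i/\sqrt{d_s}\rfloor,\qquad i=1,\dots,L.
\]
In {\it normalized units} all sources are divided by $\sqrt{d_s}$, so that $d_s=1$ and $d_c\to0$. This does not change $R$, $R_0$ or $\bb A$. We write $U\simeq V$ if the total variation distance between the laws of $U$ and $V$ tends to $0$. The fractional part of $x$ is $\{x\}$, and $H_b$ is the binary entropy function. The next three lemmas are elementary and are proved in Appendix \ref{aD}.

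\begin{lemma}\label{l1}
(a) Let $(U,V)\simeq(U',V')$ be discrete, with $U,U'$ in a fixed finite set. Then $H(U|V)-H(U'|V')\to0$.

(b) If $T$ takes values in a fixed lattice and $\E\log(1+|T|)\to0$, then $H(T)\to0$. This holds in particular if $\Pb[T\ne0]\to0$ and $\E|T|^2$ is bounded.
\end{lemma}

\begin{lemma}\label{l2}
In normalized units, fix a real $m>0$ and let $J=\lfloor mX\rfloor$.

(a) $(J,\{mX\})\simeq(J,U)$, where $U$ is uniform on $[0,1)$ and independent of $J$. Also $J+k\simeq J$ for each fixed integer $k$.

(b) Let $\varphi$ be a fixed step function whose jumps form a periodic, locally finite set. If $X'-X\to0$ in probability, then $\Pb[\varphi(X')\ne\varphi(X)]\to0$.
\end{lemma}

\begin{lemma}\label{l3}
Let $h(X)$ be finite. Parts (a) and (b) are stated in the original units.

(a) If $\E(X'-X)^2\to0$, then $h(X')\le h(X)+o(1)$.

(b) If $Z\sim\mathcal N(0,\sigma^2)$ is independent of $X$ and $\sigma\to0$, then $h(X+Z)=h(X)+o(1)$, $h(X|X+Z)=h(Z)+o(1)$ and $\E(\E[Z|X+Z])^2=o(\sigma^2)$.

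(c) Let $U,U'$ be square-integrable vectors in $\mathbb R^n$, and let $N\sim\mathcal N(0,rI_n)$ be independent of $(U,U',V)$. Then
\[
h(U+N|V)\ge h(U'|V)-\frac{n}{2r}\|U-U'\|^2 .
\]
\end{lemma}

\section{Main Results}\label{s5}

Our main result determines the cost of the side decoders.

\begin{theorem}\label{th1}
Let $X$ have a fixed pdf and finite variance. Assume (\ref{reg}) and
\begin{equation}\label{close}
(X_i-X)/\sqrt{d_s}\to0\ \text{ in probability},\qquad i=1,\dots,L.
\end{equation}
Then
\begin{equation}\label{main}
R(d_s,d_c)=R_0(d_c)+C(\bb A)-\gamma_L+o(1).
\end{equation}
If, in addition, $h(X)$ is finite and $\E(X_i-X)^2=o(d_s)$ for all $i$, then
\begin{equation}\label{main2}
R(d_s,d_c)=R_0(d_c)+(L-1)\left(h(X)-\tfrac12\log d_s\right)-\gamma_L+o(1).
\end{equation}
\end{theorem}

Condition (\ref{close}) does not involve $d_c$. Because the theorem holds along every sequence, its error terms are uniform: the one in (\ref{main}) has a vanishing bound that depends on the joint law only through the law of $X$ and $\max_i\E\min\{1,(X_i-X)^2/d_s\}$.

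We next specialize to the situation of \cite[Corollary 1]{EDC}.

\begin{coro}\label{co1}
Let $h(X)$ be finite and let every $X_i$ have the same law as $X$. Assume (\ref{reg}) and
\begin{equation}\label{LM}
\E\log\left(1+\frac{\min\{(X_i-X)^2,d_s\}}{d_c}\right)\to0,\qquad i=1,\dots,L.
\end{equation}
Then $R(d_s,d_c)\le R_{MD}(d_s,d_c)+o(1)$. If $\E(X_i-X)^2=o(d_c)$ for all $i$, then (\ref{LM}) holds and $R(d_s,d_c)=R_{MD}(d_s,d_c)+o(1)$.
\end{coro}

For $L=2$ and $X=X_1$, the expectation in (\ref{LM}) is at most $r_0^2/d_c+\mathcal P(r_0)\log(1+d_s/d_c)$. Thus the requirement $\mathcal P(r_0)=o(d_c/d_s)$ in (\ref{edc}) is relaxed to $\mathcal P(r_0)=o(1/\log(d_s/d_c))$. Likewise, $1-\rho=o(d_c^2/d_s)$ is relaxed to $1-\rho=o(d_c)$.

\begin{remark}
Theorem 2 of \cite{EDC} also applies to a fixed joint pdf, which (\ref{close}) excludes. If the law of $\bb X$ is fixed and $h(\bb X)$ is finite, however, coding each source separately is asymptotically optimal under (\ref{reg}). Indeed, let $B$ in (\ref{oz}) consist of the outputs of a fixed finite interval quantizer applied to all source samples. Fano's inequality, followed by refinement of the quantizer, gives $\frac1nC(\bb Y)\ge C(\bb X)-o(1)$. With the Shannon lower bound on $R_0$, this yields $R\ge\sum_ih(X_i)-\frac L2\log(2\pi ed_c)-o(1)$, which separate coding attains \cite{LZ}.
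\end{remark}

To obtain closed forms and to test the hypotheses above, consider the model
\begin{equation}\label{model}
X_i=X+Z_i,\qquad Z_1,\dots,Z_L\ \text{i.i.d. }\mathcal N(0,\delta)\text{ and independent of }X,\qquad 0<\delta\to0 .
\end{equation}
The source $X$ need not be Gaussian. Let $q\in[d_c,Ld_c]$ be the unique positive solution of
\begin{equation}\label{qdef}
q+(L-1)\frac{q\delta}{q+\delta}=Ld_c ,
\end{equation}
and define
\begin{equation}
F(v)\triangleq Lh(X)-\frac L2\log(2\pi eq)+\frac{L-1}2\log\frac{q+\delta}{vd_s+\delta},\qquad v_L\triangleq\frac L{L-1}.
\end{equation}

\begin{theorem}\label{th2}
Let $X$ have finite variance and finite $h(X)$, and assume (\ref{reg}) and (\ref{model}). Then
\begin{gather}
R_0(d_c)=h(X)+\frac12\log\frac{L}{2\pi eq}+\frac{L-1}2\log\left(1+\frac\delta q\right)+o(1),\label{R0}\\
F(v_L)-o(1)\le R(d_s,d_c)\le F(1)+o(1).\label{sand}
\end{gather}
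If $\delta/d_s\to0$, then $R(d_s,d_c)=F(v_L)+o(1)$. If $\delta/d_s\to\infty$, then $R(d_s,d_c)=F(1)+o(1)$. If $\delta/d_s\to\tau\in(0,\infty)$, then there is $c>0$, depending only on $\tau$ and $L$, such that
\begin{align}
R(d_s,d_c)&\ge F(v_L)+c-o(1),\label{strictL}\\
R(d_s,d_c)&\le F(1)-c+o(1).\label{strictU}
\end{align}
\end{theorem}

The value $F(1)$ is what additive Gaussian test channels achieve. For $L=2$ and $\delta=0$ it exceeds $R_{MD}$ by the half bit found in \cite[Section III]{EDC}. By passing to subsequences, Theorem \ref{th2} shows that $F(1)$ is asymptotically optimal if and only if $\delta/d_s\to\infty$. It also shows that, for bounded $\delta/d_s$, the formula $F(v_L)$ supplied by Theorem \ref{th1} is correct if and only if $\delta/d_s\to0$.

\begin{coro}\label{co2}
Under the assumptions of Theorem \ref{th2}, $R(d_s,d_c)=R_{MD}(d_s,d_c)+o(1)$ if and only if $\delta/d_c\to0$.
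\end{coro}
\begin{IEEEproof}
We have
\[
F(v_L)-R_{MD}=\frac12\log\frac{Ld_c}q+\frac{L-1}2\log\frac{1+\delta/q}{1+\delta/(v_Ld_s)} .
\]
If $\delta/d_c\to0$, then $q/(Ld_c)\to1$ and $\delta/d_s\to0$, so this difference vanishes and $R=F(v_L)+o(1)$. In general $q\le Ld_c$, so the difference is at least $\frac{L-1}2\log\frac{1+x}{1+\kappa x}$, with $x=\delta/(Ld_c)$ and $\kappa=(L-1)d_c/d_s\to0$. This expression increases with $x$ and vanishes only if $x\to0$. Necessity now follows from (\ref{sand}).
\end{IEEEproof}

\section{Detailed Operation of the Proposed Scheme}\label{s6}

\subsection{Preliminaries}

We use normalized units. By Proposition \ref{pr1}, the side reconstructions should have small total correlation. This calls for errors that are nearly Gaussian and sum to zero. The encoders will obtain such errors from low-order digits of their inputs, on which they agree with high probability.

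Fix $\epsilon>0$. A centered Gaussian $L$-tuple with covariance $v_L(I_L-\frac1L\bb 1\bb 1^{T})$ has entries of unit variance and zero sum. The differences between its first $L-1$ entries and the last have covariance determinant $Lv_L^{L-1}$, hence differential entropy $\gamma_L$. Conditioning on a large ball and shrinking slightly, we obtain a bounded tuple $\bb G$ with
\[
\sum_iG_i=0,\qquad \E G_i^2<1,\qquad h(G_1-G_L,\dots,G_{L-1}-G_L)\ge\gamma_L-\epsilon .
\]
Choose a positive integer $m$ with $(\E G_i^2)^{1/2}+3/m<1$ for all $i$, and set
\[
K_i'\triangleq\lfloor m(G_i-G_L)\rfloor,\qquad \bb K\triangleq\bb K'-\lfloor\bar K'\rfloor\bb 1 .
\]
The tuple $\bb K$ takes finitely many values in $\mathbb Z^L$, and it determines $\bb K'$ because $K'_L=0$. Using $H(\lfloor V\rfloor)\ge h(V)$ for a random vector $V$, we get
\begin{equation}\label{Kprop}
0\le\bar K<1,\qquad |K_i-mG_i|\le2,\qquad H(\bb K)\ge(L-1)\log m+\gamma_L-\epsilon .
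\end{equation}
Partition $[0,1)$ into intervals, one of length $\Pb[\bb K=\bb k]$ for each value $\bb k$. Let $\bb k(u)$ be the value assigned to the interval containing $u$. The labeling function of encoder $i$ is
\begin{equation}
\beta_i(x)\triangleq\lfloor mx\rfloor+k_i(\{mx\}).
\end{equation}
It depends only on $\epsilon$ and $L$. Since $0\le\bar K<1$, the integer part of the average of $\beta_1(x),\dots,\beta_L(x)$ is $\lfloor mx\rfloor$.

\subsection{Operation of the Scheme}

\noindent{\bf Encoder.} Encoder $i$ computes $W_i\triangleq\beta_i(X_i)/m$ for each sample and entropy codes the result. It also computes the message $M_i$ of a nearly optimal code for the problem without side decoders. Over many blocks, these messages are Slepian--Wolf coded with $\bb W$ as decoder side information.

\noindent{\bf Decoder.} Side decoder $i$ outputs $W_i$. The central decoder recovers $\bb W$, then $\bb M$, and applies the decoder of the second code.

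The central decoder never inverts the index assignment. A disagreement between the encoders therefore affects the rate but not the central distortion, which removes the term of order $d_s\mathcal P(r_0)$ in \cite[Theorem 2]{EDC}.

\begin{proposition}\label{pr2}
Under (\ref{reg}) and (\ref{close}), these quantizers eventually satisfy $\E(X_i-W_i)^2\le d_s$. Moreover, $\lambda_i\to0$ and $C(\bb W)\le C(\bb A)-\gamma_L+\epsilon+o(1)$.
\end{proposition}

\begin{remark}
In \cite[Section III]{EDC} the half-bit loss is attributed either to Gaussian codes or to the single-letter Chen--Berger bound itself. Under (\ref{reg}) it is due to Gaussian codes alone. Let $X_1=X_2=X$ with $h(X)$ finite, take $W_i$ as above, and let $U_i=(W_i,X+N_i)$ with independent $N_i\sim\mathcal N(0,2d_c)$. The estimate $X+\bar N$ has distortion $d_c$, and the sum-rate in \cite[Theorem 1]{EDC} equals
\[
I(W_1;W_2)+I(X;X+\bar N)+H(\bb W|X+N_1,X+N_2).
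\]
The last term is at most $\lambda_1+\lambda_2$. By Proposition \ref{pr2}, Lemma \ref{l3}(b) and (\ref{cs}) below, the total is at most $R_{MD}+\epsilon+o(1)$.
\end{remark}

\section{Conclusion}\label{s7}

In the regime (\ref{reg}), we have found the asymptotic cost of the side decoders for any number of sources satisfying (\ref{close}). For the Gaussian noise model, the MDC limit is attained exactly when $\delta=o(d_c)$, and the sum-rate of Gaussian test channels is optimal exactly when $d_s=o(\delta)$. The optimal sum-rate for $\delta$ proportional to $d_s$ remains open, as does the full region of individual rates.

\appendices

\section{Proofs of Propositions \ref{pr1} and \ref{pr2}}\label{aA}

\begin{IEEEproof}[Proof of Proposition \ref{pr1}]
(a) We have $\sum_i\log|\mathcal M_i|\ge H(\bb M)+C(\bb M)$. Slepian--Wolf coding of the messages over many blocks shows that $H(\bb M)\ge nR_0(d_c)$. Here and below, decoding errors of vanishing probability do not affect the distortion in the limit, since the reconstructions are bounded and the sources have finite variance. Data processing gives $C(\bb M)\ge C(\bb Y)$. The two sides of (\ref{oz}) differ by $\sum_iH(Y_i|B)-H(\bb Y|B)\ge0$.

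(b) Take a code without side decoders, with messages $\bb M$, distortions at most $d_c$ and sum-rate at most $R_0(d_c)+\epsilon$. By concatenation, its block length $n$ can be made arbitrarily large.

The strong functional representation lemma \cite{LE} states that, if $I(U;V)<\infty$, then $V$ can be realized as a function of $U$ and of a variable $T$ independent of $U$, with $H(V|T)\le I(U;V)+\log_2(I(U;V)+1)+4$ in bits. Apply it to each pair $(X_i^n,W_i^n)$, taking $T_1,\dots,T_L$ independent of each other and of the sources.

For almost every value $\bb t$ of $\bb T$, each $W_i^n$ is a discrete function of $X_i^n$ with finite entropy. Over many blocks, entropy code $W_i^n$ and Slepian--Wolf code $\bb M$ given $\bb W^n$. This achieves the sum-rate
\[
\frac1n\Big[\sum_iH(W_i^n|\bb T=\bb t)+H(\bb M|\bb W^n,\bb T=\bb t)\Big],
\]
with central distortions at most $d_c$ and side distortions $\frac1n\E[|X_i^n-W_i^n|^2\,|\,\bb T=\bb t]$. To reduce to finite alphabets, replace all but finitely many values of $W_i^n$ by zero; the entropies and distortions converge as more values are retained.

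The achievable region is closed and convex, so we may average over $\bb t$. The side distortions are then at most $d_s$, and $n$ times the sum-rate is at most
\[
\sum_iI(X_i^n;W_i^n)+H(\bb M|\bb W^n)+O(\log n)
=nC(\bb W)+H(\bb M)+I(\bb X^n;\bb W^n|\bb M)+O(\log n).
\]
The equality uses $\sum_iI(X_i;W_i)=C(\bb W)+I(\bb X;\bb W)$ and the fact that $\bb M$ is a function of $\bb X^n$. For arbitrary channels $r_i$,
\[
I(\bb X^n;\bb W^n|\bb M)\le\sum_{i=1}^L\sum_{j=1}^n\E\,D\big(p_i(\cdot|X_{i,j})\,\|\,r_i(\cdot|\hat X_{i,j})\big).
\]
Let $Q$ be an independent uniform time index and $r_i$ the conditional law of $W_{i,Q}$ given $\hat X_{i,Q}$. The right side becomes $n\sum_iI(X_{i,Q};W_{i,Q}|\hat X_{i,Q})\le n\sum_i\lambda_i$. Letting $n\to\infty$ and $\epsilon\to0$ proves (\ref{inner}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{pr2}]
Use normalized units, and let $J_i=\lfloor mX_i\rfloor$ and $J=\lfloor mX\rfloor$. All entropies below are finite because the variances are. The variable $J_i$ is equivalent to the pair $(A_i,\,J_i\bmod m)$. By Lemma \ref{l2}, up to a vanishing total variation distance, the $L$ residues are equal, uniform and independent of $\bb A$. By Lemma \ref{l1}(a), both $H(J_i|A_i)$ and $H(\bb J|\bb A)$ tend to $\log m$. Hence, for every fixed positive integer $m$,
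\begin{equation}\label{CJ}
C(\bb J)=C(\bb A)+(L-1)\log m+o(1).
\end{equation}

Let $K_i^*=k_i(\{mX_i\})$, so that $mW_i=J_i+K_i^*$. Take $\bb K$ independent of $J$. Lemma \ref{l2} gives
\[
(\bb K^*,\bb J)\simeq(\bb K,J\bb 1),\qquad (K_i^*,mW_i)\simeq(K_i,J+K_i)\simeq(K_i,J).
\]
Also $(\bb K^*,m\bb W)\simeq(\bb K,J\bb 1+\bb K)$, and $J\bb 1+\bb K$ determines $\bb K$. Lemma \ref{l1}(a) now yields
\begin{align*}
H(W_i)-H(J_i)&=H(K_i^*|J_i)-H(K_i^*|W_i)\to0,\\
H(\bb W)-H(\bb J)&=H(\bb K^*|\bb J)-H(\bb K^*|\bb W)\to H(\bb K).
\end{align*}
Thus $C(\bb W)=C(\bb J)-H(\bb K)+o(1)$, and the bound on $C(\bb W)$ follows from (\ref{Kprop}) and (\ref{CJ}).

Next, $|X_i-W_i|\le(|K_i^*|+1)/m$. The right side is bounded, and its root mean square tends to that of $(|K_i|+1)/m$, which is at most $(\E G_i^2)^{1/2}+3/m<1$.

Finally, consider any sequence of variables $\hat X$ with $\E(X_i-\hat X)^2\le d_c\to0$, and let $T=\beta_i(X_i)-\beta_i(\hat X)$. Lemma \ref{l2}(b) gives $\Pb[T\ne0]\to0$, and $\E T^2$ is bounded since $\beta_i(x)-mx$ is bounded. By Lemma \ref{l1}(b), $I(X_i;W_i|\hat X)\le H(T)\to0$. Hence $\lambda_i\to0$.
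\end{IEEEproof}

\section{Proof of Results in Section \ref{s5}}\label{aB}

We use the following result of Csisz\'ar \cite{Cs} (see also \cite{LZe}). If $X$ has finite variance and finite $h(X)$, then
\begin{equation}\label{cs}
H(\lfloor X/\Delta\rfloor)=h(X)-\log\Delta+o(1)\quad\text{as }\Delta\to0 .
\end{equation}

\begin{IEEEproof}[Proof of Theorem \ref{th1}]
The upper bound in (\ref{main}) follows from Propositions \ref{pr1}(b) and \ref{pr2}, since $\epsilon$ is arbitrary.

For the lower bound, use normalized units and put $s=1/(L-1)$. Fix $\epsilon>0$ and a bounded variable $G_0$ with $\E G_0^2\le s$ and $h(G_0)\ge\frac12\log(2\pi es)-\epsilon$. Fix a positive integer $m$ and let $N=\lfloor mG_0\rfloor$ be independent of $(X,\bb X)$. Then
\[
H(N)\ge\tfrac12\log(2\pi em^2s)-\epsilon,\qquad \mathrm{Var}(N)\le(m\sqrt s+1)^2 .
\]
With $J_i=\lfloor mX_i\rfloor$, let $\bb B=\bb J+N\bb 1$, generated independently over time. Lemma \ref{l2} gives $(N,\bb B)\simeq(N,\lfloor mX\rfloor\bb 1)$, so $I(N;\bb B)\to0$ by Lemma \ref{l1}(a). Since $H(\bb B)=H(\bb J)+I(N;\bb B)$, every code satisfies
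\begin{equation}\label{c1}
\tfrac1nI(\bb Y;\bb B^n)\le I(\bb X;\bb B)=H(\bb J)-H(N)+o(1).
\end{equation}

Now let the side distortions be at most $1$, and let $U^n$ be uniform on $[0,1)^n$ and independent of everything else. Then $H(B_i^n|Y_i)=h(B_i^n+U^n|Y_i)$ and $\|J_i^n+U^n-mY_i\|\le m+1$. Also $H(B_i)\ge H(J_i)$. The Gaussian maximum entropy bound gives
\begin{equation}\label{c2}
\tfrac1nI(Y_i;\bb B^n)\ge H(J_i)-\tfrac12\log\Big(2\pi e\big[(m+1)^2+(m\sqrt s+1)^2\big]\Big).
\end{equation}
Substituting (\ref{c1}) and (\ref{c2}) in (\ref{oz}) and using (\ref{CJ}), we obtain
\[
\tfrac1nC(\bb Y)\ge C(\bb A)+\tfrac12\log(2\pi es)-\tfrac L2\log\Big(2\pi e\big[(1+\tfrac1m)^2+(\sqrt s+\tfrac1m)^2\big]\Big)-\epsilon-o(1),
\]
where the last term does not depend on the code. As $m\to\infty$, the sum of the two logarithmic terms tends to $-\gamma_L$, because $(1+s)^L/s=L^L/(L-1)^{L-1}$. Proposition \ref{pr1}(a) completes the proof of (\ref{main}).

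For (\ref{main2}), let $A_0=\lfloor X/\sqrt{d_s}\rfloor$. Lemmas \ref{l2}(b) and \ref{l1}(b) give $H(A_i-A_0)\to0$. Thus $H(A_i)$ and $H(\bb A)$ both equal $H(A_0)+o(1)$, and (\ref{cs}) applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{co1}]
Condition (\ref{LM}) implies $(X_i-X)/\sqrt{d_c}\to0$ in probability, hence (\ref{close}). By (\ref{main}) and (\ref{cs}), the upper bound will follow from
\begin{equation}\label{goal}
R_0(d_c)\le H(\bb A)+\frac12\log\frac{d_s}{2\pi ed_c}+o(1).
\end{equation}
Fix $\epsilon>0$. For some $k$ there is a lattice $\Lambda\subset\mathbb R^k$ with unit cell volume and normalized second moment at most $(1+\epsilon)/(2\pi e)$ \cite{ZF}. Put $a^2=2\pi ed_c/(1+2\epsilon)$, and let $Q_i$ be the point of $a\Lambda$ nearest to $X_i^k$. As in Lemma \ref{l2}, $X_i^k/a$ modulo $\Lambda$ converges in total variation to the uniform law. So the distortion is eventually below $d_c$, and $\Pb[Q_i\ne Q_1]\to0$. Slepian--Wolf coding, after truncation to finite alphabets, gives
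\begin{equation}\label{QQ}
kR_0(d_c)\le H(\bb Q)\le kH(\bb A)+H(Q_1|A_1^k)+\sum_{i\ge2}H(Q_i|Q_1,A_i^k).
\end{equation}
Given $A_i^k$, the vector $X_i^k$ lies in a cube of side $\sqrt{d_s}$. Hence $Q_i$ takes at most $\nu\triangleq(\sqrt{d_s}/a+\kappa)^k$ values, where $\kappa$ is twice the diameter of a Voronoi cell of $\Lambda$. In particular $H(Q_1|A_1^k)\le k\log(\sqrt{d_s}/a)+o(1)$.

For $i\ge2$, let $\xi=\min\{|X_i^k-X_1^k|,\sqrt{d_s}\}/a$. By (\ref{LM}) and the subadditivity of $x\mapsto\log(1+x)$, we have $\E\log(1+\xi^2)\to0$, and hence $\E\log(1+\xi)\to0$. Let $p$ be the probability that $|X_i^k-X_1^k|>\sqrt{d_s}$. Then $p\log(1+d_s/a^2)\to0$, so $p\log\nu\to0$. Let $T=0$ on this event and $T=(Q_i-Q_1)/a$ otherwise. Since $|T|\le\kappa+\xi$,
\[
\E\log(1+|T|)\le\Pb[T\ne0]\log(1+\kappa)+\E\log(1+\xi)\to0 .
\]
By Lemma \ref{l1}(b), $H(Q_i|Q_1,A_i^k)\le H_b(p)+p\log\nu+H(T)\to0$. Letting $\epsilon\to0$ in (\ref{QQ}) proves (\ref{goal}).

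If $\E(X_i-X)^2=o(d_c)$, then (\ref{LM}) holds because $\log(1+x)\le x$. The matching lower bound follows from (\ref{main2}) and the Shannon lower bound $R_0(d_c)\ge h(X_1)-\frac12\log(2\pi ed_c)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th2}]
Relations (\ref{R0}), (\ref{strictL}) and (\ref{strictU}) are proved in Appendix \ref{aC}. By (\ref{R0}), $F(v)=R_0(d_c)+\Gamma(v)+o(1)$, where
\[
\Gamma(v)\triangleq(L-1)\Big[h(X)-\tfrac12\log\big(2\pi e(vd_s+\delta)\big)\Big]-\tfrac12\log L .
\]
Let $\bb U$ be $X\bb 1$ plus independent white Gaussian noise of variance $\sigma^2\to0$. Its component orthogonal to $\bb 1$ is independent of $(X,\bar U)$. Hence, by Lemma \ref{l3}(b),
\begin{equation}\label{hU}
h(\bb U)=h(X)+\tfrac12\log L+\tfrac{L-1}2\log(2\pi e\sigma^2)+o(1).
\end{equation}

For the upper bound in (\ref{sand}), obtain $W_i$ by adding independent $\mathcal N(0,d_s)$ noise to $X_i$. Then $C(\bb W)=\Gamma(1)+o(1)$ by (\ref{hU}) and Lemma \ref{l3}(b), and $\lambda_i\le d_c/(2d_s)$ by (\ref{lip}). Now apply (\ref{inner}).

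For the lower bound, consider any code meeting the distortion constraints. Put
\[
S=\bar X^n,\qquad E_i=Y_i-X_i^n,\qquad t=\|\bar E\|^2 .
\]
The error $E_i$ is a function of $X_i^n$, and $\E[X_i^n-S|X_i^n]=\frac{L-1}L\E[Z_i^n|X_i^n]$. Lemma \ref{l3}(b) therefore gives $|\langle E_i,X_i^n-S\rangle|=o(\sqrt{d_s\delta})$. Since $\|X_i^n-S\|^2=\frac{L-1}L\delta$, there is $s$, not depending on the code, such that
\begin{equation}\label{sdef}
\|Y_i-S\|^2\le(L-1)s\ \text{ for all }i,\qquad Ls=(1+o(1))(v_Ld_s+\delta).
\end{equation}
For $\theta\in[0,1]$, let $B=S+\theta\bar E+N$ with independent $N\sim\mathcal N(0,sI_n)$. Since $h(B|\bb Y)\ge h(N)$, inequality (\ref{oz}) gives
\begin{equation}\label{ozc}
C(\bb Y)\ge(L-1)h(B)-\sum_ih(B|Y_i)+\tfrac n2\log(2\pi es).
\end{equation}
By Lemma \ref{l3}(c) and $h(S)\ge nh(X)$, we have $\frac1nh(B)\ge h(X)-\theta^2t/(2s)$. As $\bar Y-S=\bar E$, we also have $\frac1L\sum_i\|B-Y_i\|^2\le Ls-(2\theta-\theta^2)t$. The maximum entropy bound and concavity of the logarithm then give
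\[
\frac1n\sum_ih(B|Y_i)\le\frac L2\log(2\pi eLs)-\frac{(2\theta-\theta^2)t}{2s}.
\]
Taking $\theta=1/L$, we conclude that
\begin{equation}\label{tilt}
\frac1nC(\bb Y)\ge\Gamma^*+\frac t{2Ls},\qquad
\Gamma^*\triangleq(L-1)\Big[h(X)-\tfrac12\log(2\pi eLs)\Big]-\tfrac12\log L .
\end{equation}
By (\ref{sdef}), $\Gamma^*=\Gamma(v_L)+o(1)$. With Proposition \ref{pr1}(a), this proves (\ref{sand}).

If $\delta/d_s\to0$, then (\ref{main2}) reads $R=R_0+\Gamma(v_L)+o(1)$. If $\delta/d_s\to\infty$, then $F(1)-F(v_L)\to0$ and (\ref{sand}) suffices.
\end{IEEEproof}

\section{Proof of Relations (\ref{R0}), (\ref{strictL}) and (\ref{strictU})}\label{aC}

\begin{IEEEproof}[Proof of Relation (\ref{R0})]
Put $b=q\delta/(q+\delta)$, so that $q+(L-1)b=Ld_c$. Obtain $U_i$ by adding independent $\mathcal N(0,q)$ noise to $X_i$. The estimate $\bar U+\frac\delta{q+\delta}(U_i-\bar U)$ of $X_i$ has mean squared error $(q+(L-1)b)/L=d_c$. The Berger--Tung bound \cite{Berger,Tung} gives $R_0(d_c)\le I(\bb X;\bb U)=h(\bb U)-\frac L2\log(2\pi eq)$. By (\ref{hU}), this is the right side of (\ref{R0}).

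For the converse, write $H(\bb M)=nh(\bb X)-h(\bb X^n|\bb M)$. By (\ref{hU}) applied to $\bb X$, it suffices to show, uniformly over codes with central distortions at most $d_c$, that
\begin{equation}\label{need}
\tfrac1nh(\bb X^n|\bb M)\le\tfrac12\log(2\pi eq)+\tfrac{L-1}2\log(2\pi eb)+o(1).
\end{equation}
Let $V=L^{-1/2}\sum_i(X_i^n-\hat X_i^n)$ and $a=\|V\|^2$.

{\it Case 1: $a\ge q$.} Split the error into its components along and orthogonal to $\bb 1$. The left side of (\ref{need}) is at most $\frac12\log(2\pi ea)+\frac{L-1}2\log\big(2\pi e\frac{Ld_c-a}{L-1}\big)$. This decreases in $a$ for $a\ge d_c$. Since $q\ge d_c$, (\ref{need}) follows.

{\it Case 2: $a<q$.} Let $\zeta=\sqrt L\,\bar Z^n$, so that $\|\zeta\|^2=\delta$. The vector $V$ is a function of $\bb X^n$, and $\E[\bar Z|\bb X]=\E[\bar Z|\bar X]$. By Lemma \ref{l3}(b), $|\langle V,\zeta\rangle|\le\eta\sqrt{q\delta}$ for some $\eta\to0$ not depending on the code. Using $2\sqrt{q\delta}\le q+\delta$, we get
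\begin{equation}\label{two}
\|V-\zeta\|^2\le(1+\eta)(q+\delta),\qquad \Big\|V-\frac q{q+\delta}(V-\zeta)\Big\|^2\le(1+\eta)b .
\end{equation}
Note that $V-\zeta=\sqrt L\,(X^n-\frac1L\sum_i\hat X_i^n)$ is a function of $(X^n,\bb M)$. The first bound in (\ref{two}) gives
\[
\tfrac1nh(X^n|\bb M)\le\tfrac12\log\big(2\pi e(1+\eta)(q+\delta)/L\big).
\]
By the second, $L^{-1/2}\sum_iX_i^n$ can be estimated from $(X^n,\bb M)$ with mean squared error at most $(1+\eta)b$ per sample. The vectors $X_i^n$ are conditionally independent given $(X^n,\bb M)$. Hence the minimum mean squared error for this normalized sum is the average of those for the $X_i^n$, and
\[
\tfrac1nh(\bb X^n|X^n,\bb M)\le\tfrac L2\log\big(2\pi e(1+\eta)b\big).
\]
Finally, $h(X|\bb X)=h(X|\bar X)=\frac12\log(2\pi e\delta/L)+o(1)$ by Lemma \ref{l3}(b). Insert these three estimates in
\[
h(\bb X^n|\bb M)=h(X^n|\bb M)+h(\bb X^n|X^n,\bb M)-nh(X|\bb X).
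\]
Since $(q+\delta)/\delta=q/b$, we obtain (\ref{need}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Relation (\ref{strictL})]
Keep the notation of (\ref{sdef})--(\ref{tilt}) and use normalized units. Then $\delta\to\tau$ and $s\to s_0\triangleq\frac1{L-1}+\frac\tau L$. Suppose that, along a subsequence, there are codes with $\frac1nC(\bb Y)\le\Gamma^*+\epsilon$. We derive a contradiction for some $\epsilon>0$ depending only on $\tau$ and $L$. By Proposition \ref{pr1}(a), this proves (\ref{strictL}).

By (\ref{tilt}), $t\le2Ls\epsilon$. Let $g=\E[E_1|X^n]$. The errors $E_i$ are conditionally independent given $X^n$, so their conditional variances add, and
\begin{equation}\label{alpha}
\|E_1-g\|^2\le L^2t\le\alpha\triangleq2L^3s\epsilon .
\end{equation}
Let $V=g+N'$ with independent $N'\sim\mathcal N(0,\frac12I_n)$. We bound $I(V;X^n|Y_1)$ from both sides.

{\bf Part 1.} Take $\theta=0$, so that $B=S+N$. In (\ref{ozc}), use $h(B)\ge nh(X)$ and $h(B|Y_i)\le\frac n2\log(2\pi eLs)$ for $i\ge2$. This gives $\frac1nh(B|Y_1)\ge\frac12\log(2\pi eLs)-\epsilon$. On the other hand, $h(B|Y_1,V)$ is at most the entropy of
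\[
B-Y_1+V=(S-X_1^n)+(g-E_1)+N+N'.
\]
Since $V\leftrightarrow X^n\leftrightarrow(B,Y_1)$ is a Markov chain,
\begin{equation}\label{low}
\frac1nI(V;X^n|Y_1)\ge\frac1nI(V;B|Y_1)\ge\frac12\log\frac{Ls}{s+\frac12+\big(\sqrt{(L-1)\delta/L}+\sqrt\alpha\big)^2}-\epsilon .
\end{equation}
On passing to the limit and then letting $\epsilon\to0$, the right side tends to $c_0\triangleq\frac12\log\frac{Ls_0}{Ls_0-1/2}>0$.

{\bf Part 2.} For $r\ge0$, let $\Phi(r)=\frac1nh(X^n+N_r|V)$, where $N_r$ denotes independent $\mathcal N(0,rI_n)$ noise. Costa \cite{Costa} proved that $\exp(\frac2nh(U+N_r))$ is concave in $r\ge0$ for a square-integrable vector $U$ with a density. Taking logarithms and averaging over $V$ shows that $\Phi$ is concave. Moreover,
\[
\Phi(\delta)-\Phi(0)=h(X_1)-h(X)+\tfrac1nI(V;X^n|X_1^n)\le o(1)+\tfrac12\log(1+2\alpha),
\]
by Lemma \ref{l3}(b), (\ref{alpha}) and the fact that $E_1$ is a function of $X_1^n$. Hence $\Phi(r')-\Phi(0)\le\frac{r'}\delta(\alpha+o(1))$ for $r'\ge\delta$.

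Let $Y'=Y_1+N_r$ and $\Delta=2+2\delta$, so that $\|Y_1-X^n\|^2\le\Delta$. Two applications of Lemma \ref{l3}(c) give
\[
\tfrac1nh(Y')\ge h(X)-\frac\Delta{2r},\qquad \tfrac1nh(Y'|V)\le\Phi(r')+\frac{\Delta+r}{2r'} .
\]
Now $I(V;X^n|Y_1)=I(V;X^n)-I(V;Y_1)\le n(h(X)-\Phi(0))-I(V;Y')$. Therefore
\begin{equation}\label{up}
\frac1nI(V;X^n|Y_1)\le\frac\Delta{2r}+\frac{\Delta+r}{2r'}+\frac{r'}\delta(\alpha+o(1)).
\end{equation}
Choose $r$, and then $r'>\tau$, so that the limit of the sum of the first two terms is below $c_0/4$. Then choose $\epsilon$ so small that the limit of the third term is below $c_0/4$ and the limit of the right side of (\ref{low}) is above $c_0/2$. These choices depend only on $\tau$ and $L$, and (\ref{low}) contradicts (\ref{up}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Relation (\ref{strictU})]
Scale the sources so that $d_s=1+\epsilon'$, with $\epsilon'\in(0,1/2)$ to be fixed last. Lemma \ref{l2} remains valid in these units, and eventually $\delta\in[\tau/2,2\tau]$. Write $\sigma^2=1+\delta$, and let $\phi_v$ be the $\mathcal N(0,v)$ density. For $\omega>1$, define
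\[
\psi(x,w)\triangleq\frac12\sum_{k=-1\pm\omega}e^{k^2\delta\sigma^2/2}\sin\big(w+k(\sigma^2x-\delta w)\big),\qquad
p_i(w|x)\triangleq\phi_1(w-x)\big[1+\epsilon c_i\psi(x,w)\big],
\]
where $c_1=1$, $c_2=-1$, $c_i=0$ for $i>2$, and $\epsilon>0$ satisfies $\epsilon\sup|\psi|\le\frac12$.

{\bf Part 1.} We check that these channels can be used in Proposition \ref{pr1}(b). With $w=x+z$, the argument of the sine is $\pm\omega x+(1-k\delta)z$. Averaged over $z\sim\mathcal N(0,1)$, the two terms of $\psi$ become $\pm\frac12e^{(\delta\omega^2-\sigma^2)/2}\sin(\omega x)$ and cancel. So $p_i(\cdot|x)$ is a pdf. In the same way, $\E[(W_i-X_i)^2|X_i=x]$ equals $1$ plus a bounded multiple of $\sin(\omega x)$. By Lemma \ref{l2}(a), $\E\sin(\omega X_i)=e^{-\omega^2\delta/2}\,\E\sin(\omega X)\to0$, so the side distortions are eventually below $1+\epsilon'$. The function $\partial_x^2\log p_i(w|x)$ is bounded, and $\partial_x\log p_i(w|x)$ has mean zero under $p_i(\cdot|x)$. Taylor's formula and (\ref{lip}) give $\lambda_i\to0$.

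{\bf Part 2.} We bound $h(\bb W)$ from below. When $\epsilon=0$, the law of $\sigma^2X_i-\delta w$ given $X=x$ and $W_i=w$ is $\mathcal N(x,\delta\sigma^2)$. The mean of $\psi(X_i,w)$ under this law is $\cos(\omega x)\sin(w-x)$. Thus the pdf of $\bb W$ given $X=x$ is
\[
p(\bb w|x)=\prod_i\phi_{\sigma^2}(w_i-x)\big[1+\epsilon c_i\cos(\omega x)\sin(w_i-x)\big].
\]
Let $\mu(\bb w)=\int_{\mathbb R}p(\bb w|x)\,dx$. Its value for $\epsilon=0$ is
\[
\mu_0(\bb w)=L^{-1/2}(2\pi\sigma^2)^{-(L-1)/2}\exp\Big(-\frac1{2\sigma^2}\sum_i(w_i-\bar w)^2\Big).
\]
The ratio $\mu/\mu_0$ is the mean of the product of the square brackets over $x\sim\mathcal N(\bar w,\sigma^2/L)$. The terms linear in $\epsilon$ oscillate in $x$ at frequencies $\omega\pm1$, so
\begin{equation}\label{ratio}
|\mu/\mu_0-1|\le\epsilon(\eta+\epsilon),\qquad \eta\triangleq2e^{-(\omega-1)^2\sigma^2/(2L)} .
\end{equation}
Since $p(\bb w|x)/\mu(\bb w)$ is a pdf in $x$, we have $h(X|\bb W)\le h(\bb W|X)+\E\log\mu(\bb W)$. Equivalently,
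\begin{equation}\label{hW}
h(\bb W)\ge h(X)-\E\log\mu(\bb W).
\end{equation}
The function $x\mapsto\E[\log\mu(\bb W)|X=x]$ is uniformly bounded and has period $P=2\pi/\omega$. By Lemma \ref{l2}(a), at a cost of $o(1)$ we may evaluate the expectation in (\ref{hW}) with $X$ uniform on $[0,P)$. Denote this expectation by $\E_u$.

Given $X=x$, the variables $W_i-x$ are independent, with second moments $\sigma^2$ and means $\epsilon c_i\sigma^2e^{-\sigma^2/2}\cos(\omega x)$. Hence $\E_u\sum_i(W_i-\bar W)^2=(L-1)\sigma^2+\epsilon^2\sigma^4e^{-\sigma^2}/L$, and
\[
-\E_u\log\mu_0(\bb W)=\tfrac12\log L+\tfrac{L-1}2\log(2\pi e\sigma^2)+\frac{\epsilon^2\sigma^2e^{-\sigma^2}}{2L}.
\]
On $\mathbb R^L$ modulo translation by $P\bb 1$, both $\mu/P$ and $\mu_0/P$ are pdfs, and the first is that of $\bb W$ under $\E_u$. Thus $\E_u\log(\mu/\mu_0)$ is their relative entropy. It is at most their $\chi^2$ divergence, which is at most $\epsilon^2(\eta+\epsilon)^2$ by (\ref{ratio}).

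Lemma \ref{l3}(a), applied in the original units, gives $h(W_i)\le h(X)+o(1)$. Combining these estimates,
\[
C(\bb W)\le\Gamma(1)+\frac{(L-1)\epsilon'}2-\epsilon^2\Big[\frac{\sigma^2e^{-\sigma^2}}{2L}-(\eta+\epsilon)^2\Big]+o(1).
\]
Choose $\omega$ large and then $\epsilon$ small, so that, for all $\delta\in[\tau/2,2\tau]$, we have $\epsilon\sup|\psi|\le\frac12$ and the bracket exceeds a positive constant. Then choose $\epsilon'$ small. All choices depend only on $\tau$ and $L$, and (\ref{inner}) gives (\ref{strictU}).
\end{IEEEproof}

\section{Proofs of Lemmas}\label{aD}

\begin{IEEEproof}[Proof of Lemma \ref{l1}]
(a) Couple the two pairs so that they differ with probability $p\to0$. Let $\Theta$ be the indicator of this event and $\mathcal U$ the finite set. Then
\[
H(U|V)\le H_b(p)+p\log|\mathcal U|+(1-p)H(U'|V',\Theta=0)\le H_b(p)+p\log|\mathcal U|+H(U'|V').
\]
The same bound holds with the pairs exchanged.

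(b) For large $a$, the sum $z_a=\sum_t(1+|t|)^{-a}$ over the lattice is finite, and $z_a\to1$ as $a\to\infty$. Comparison with the distribution $(1+|t|)^{-a}/z_a$ gives $H(T)\le a\,\E\log(1+|T|)+\log z_a$, which proves the first claim. The second follows from $\E|T|\le(\Pb[T\ne0]\,\E|T|^2)^{1/2}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{l2}]
Let $f$ be the pdf of $X$ in normalized units. A shift by $a$ in these units is a shift by $a\sqrt{d_s}$ in the original ones. Continuity of translation in $L^1$ therefore gives $\int|f(x+a)-f(x)|\,dx\to0$, uniformly for bounded $a$. This proves $J+k\simeq J$. The $L^1$ distance between $f$ and its average over the cells of length $1/m$ is at most $m\int_{|a|\le1/m}\int|f(x+a)-f(x)|\,dx\,da\to0$, which proves the rest of (a).

By (a), applied with $1/m$ equal to the period, the probability that $X$ lies within $\eta$ of a jump of $\varphi$ is at most $O(\eta)+o(1)$. Outside this event, $\varphi(X')\ne\varphi(X)$ forces $|X'-X|\ge\eta$. Letting $\eta\to0$ proves (b).
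\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{l3}]
(a) We follow \cite{LZ}. Write $h(X')=\frac12\log(2\pi)+\frac12\E X'^2-D(P_{X'}\|\mathcal N(0,1))$. The second moments converge, and relative entropy is lower semicontinuous under weak convergence.

(b) The first claim follows from (a) and $h(X+Z)\ge h(X)$. Next,
\[
h(Z|X+Z)=h(X|X+Z)=h(X)+h(Z)-h(X+Z)=h(Z)+o(1).
\]
The left side is at most $\frac12\log\big(2\pi e[\sigma^2-\E(\E[Z|X+Z])^2]\big)$, which gives the last claim.

(c) We have
\[
h(U+N|V)-h(N)=I(U,U';U+N|V)\ge I(U';U+N|V)\ge h(U'|V)-\tfrac n2\log\big(2\pi e(r+\|U-U'\|^2)\big).
\]
Now use $\log(1+x)\le x$.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{SW} D. Slepian and J. K. Wolf, ``Noiseless coding of correlated information sources,'' {\it IEEE Trans. Inf. Theory}, vol. 19, 1973.
\bibitem{Berger} T. Berger, ``Multiterminal source coding,'' in {\it The Information Theory Approach to Communications}, Springer, 1978.
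\bibitem{Tung} S.-Y. Tung, ``Multiterminal source coding,'' Ph.D. dissertation, Cornell University, 1978.
\bibitem{WTV} A. B. Wagner, S. Tavildar, and P. Viswanath, ``Rate region of the quadratic Gaussian two-encoder source-coding problem,'' {\it IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{Ishwar} P. Ishwar, R. Puri, K. Ramchandran, and S. S. Pradhan, ``On rate-constrained distributed estimation in unreliable sensor networks,'' {\it IEEE J. Sel. Areas Commun.}, vol. 23, 2005.
\bibitem{CB} J. Chen and T. Berger, ``Robust distributed source coding,'' {\it IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{Ozarow} L. Ozarow, ``On a source-coding problem with two channels and three receivers,'' {\it Bell Syst. Tech. J.}, vol. 59, 1980.
\bibitem{Zamir99} R. Zamir, ``Gaussian codes and Shannon bounds for multiple descriptions,'' {\it IEEE Trans. Inf. Theory}, vol. 45, 1999.
\bibitem{WV} H. Wang and P. Viswanath, ``Vector Gaussian multiple description with individual and central receivers,'' {\it IEEE Trans. Inf. Theory}, vol. 53, 2007.
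\bibitem{EDC} D. Elzouki, S. Dumitrescu, and J. Chen, ``Lattice-based robust distributed source coding,'' {\it IEEE Trans. Inf. Theory}, vol. 65, no. 3, pp. 1764--1781, 2019; arXiv:1810.01567.
\bibitem{DEC} S. Dumitrescu, D. Elzouki, and J. Chen, ``Lattice-based robust distributed source coding for three correlated sources,'' {\it IEEE Trans. Commun.}, vol. 68, no. 7, pp. 4089--4103, 2020.
\bibitem{TCD} C. Tian, J. Chen, and S. Diggavi, ``Multiuser successive refinement and multiple description coding,'' {\it IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{Vai} V. A. Vaishampayan, ``Design of multiple description scalar quantizers,'' {\it IEEE Trans. Inf. Theory}, vol. 39, 1993.
\bibitem{GKK} V. K. Goyal, J. A. Kelner, and J. Kova\v{c}evi\'c, ``Multiple description vector quantization with a coarse lattice,'' {\it IEEE Trans. Inf. Theory}, vol. 48, 2002.
\bibitem{TH} C. Tian and S. S. Hemami, ``Universal multiple description scalar quantization: Analysis and design,'' {\it IEEE Trans. Inf. Theory}, vol. 50, 2004.
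\bibitem{SP} F. Shirani and S. S. Pradhan, ``Finite block-length gains in distributed source coding,'' in {\it Proc. IEEE Int. Symp. Inf. Theory}, 2014.
\bibitem{Pad} A. Padakandla, ``Communicating correlated sources over MAC and interference channels I: Separation-based schemes,'' arXiv:1601.07091.
\bibitem{WCW} J. Wang, J. Chen, and X. Wu, ``On the sum rate of Gaussian multiterminal source coding: New proofs and results,'' {\it IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{AZ} E. Abbe and L. Zheng, ``A coordinate system for Gaussian networks,'' {\it IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{LZ} T. Linder and R. Zamir, ``On the asymptotic tightness of the Shannon lower bound,'' {\it IEEE Trans. Inf. Theory}, vol. 40, 1994.
\bibitem{LE} C. T. Li and A. El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' {\it IEEE Trans. Inf. Theory}, vol. 64, 2018.
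\bibitem{Cs} I. Csisz\'ar, ``Generalized entropy and quantization problems,'' in {\it Trans. Sixth Prague Conf. Information Theory, Statistical Decision Functions, Random Processes}, 1973.
\bibitem{LZe} T. Linder and K. Zeger, ``Asymptotic entropy-constrained performance of tessellating and universal randomized lattice quantization,'' {\it IEEE Trans. Inf. Theory}, vol. 40, 1994.
\bibitem{ZF} R. Zamir and M. Feder, ``On lattice quantization noise,'' {\it IEEE Trans. Inf. Theory}, vol. 42, 1996.
\bibitem{Costa} M. H. M. Costa, ``A new entropy power inequality,'' {\it IEEE Trans. Inf. Theory}, vol. 31, 1985.
\end{thebibliography}

\end{document}
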